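# Higher Order Estimation at an Unknown Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beirlant, Berlinet and Biau estimate the regularity index α of a probability measure at a given point, and suggest doing so at the mode in order to obtain the peak index. The mode is unknown, however, and we determine what this costs. We consider bounded continuous densities on $\mathbb R^d$ whose Euclidean ball ratios at the mode θ equal $f(\theta)-C\delta^\alpha+\mathrm O(\delta^{\alpha+\gamma})$, and which lie below their maximum by at least a multiple of $\min(1,\|x-\theta\|)^{\alpha/s}$. The constants are uniform, $a\le\alpha\le A$ and $0<s\le1$. We find the minimax rates for θ and α for all $d$, $A$, γ and $s$.

When $s=1$, the peak index is $1/\alpha$. The rate $n^{-\gamma/(2A+2\gamma+d)}$ available at a known point then survives only if $d=1$ and $A\le1/2$. Otherwise it falls to $n^{-\gamma/((1+\gamma)(2A+d))}$, even for densities with convex level sets. If $s=1$ and $\alpha\ge1$ is known, no bias correction improves the rate for $f(\theta)$. When $s<1$, a logarithmic factor is unavoidable for $d\ge2$, but it can be removed on the line.

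*Index Terms* — Regularity index, peak index, mode estimation, minimax lower bound, spherical means, bias reduction.

*AMS Classification*: 62G05, 62G20.

## 1 Introduction

### 1.1 Motivations

Let $X_1,\dots,X_n$ be independent observations from a probability measure μ with density $f$ on $\mathbb R^d$. We write λ for Lebesgue measure, $B(x,\delta)$ for a Euclidean ball, and
$$\varphi_\delta(x)=\frac{\mu(B(x,\delta))}{\lambda(B(x,\delta))}.$$
Building on Berlinet and Levallois [4], Beirlant, Berlinet and Biau [3] study points at which
$$\varphi_\delta(x)=f(x)+C_x\delta^{\alpha_x}+\mathrm o(\delta^{\alpha_x}),\qquad C_x\ne0. \tag{1.1}$$
They estimate the *regularity index* $\alpha_x$ and use it to correct the bias of the nearest neighbor density estimator. If the next term in (1.1) has order $\delta^{\alpha_x+\gamma}$ with $\gamma\le\alpha_x$, their Theorem 2.2 yields any rate slower than $n^{-\gamma/(2\alpha_x+2\gamma+d)}$. Berlinet and Servien [5] prove consistency of a related estimator without absolute continuity. The attraction of (1.1) is that it involves only masses of balls and requires no Hölder condition.

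In these results the point $x$ is given. This is not so in the application proposed in [3, Paragraph 1.3]. Let θ be the mode of $f$ and $D(\varepsilon)$ the diameter of $\{f>f(\theta)-\varepsilon\}$. Abraham, Biau and Cadre [1] say that $f$ has *peak index* κ if $D(\varepsilon)\asymp\varepsilon^\kappa$, and their error bounds for the mode depend on κ. It is observed in [3] that κ is often $1/\alpha_\theta$, so that an estimator of the regularity index at θ would estimate κ.

The mode itself has been much studied; see Tsybakov [14] and Dasgupta and Kpotufe [7]. When $f(\theta)-f(x)\asymp\|x-\theta\|^\alpha$, its minimax rate is $n^{-1/(2\alpha+d)}$ (Arias-Castro, Qiao and Zheng [2]). Servien [12] connects mode estimation with the regularity index. We know of no earlier minimax result for the index at an unknown mode.

We prove that the results of [3] cannot in general be carried to the mode at the same rate, whatever the estimator. Masses of balls centered at θ say nothing about the odd part of $f$, and a small shift of the center brings that part into view. Two indistinguishable densities can therefore have expansions with *different* exponents at two nearby modes.

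Section 2 states the minimax rates and gives the basic upper bounds. Section 3 constructs a mode estimator special to the real line. The lower bounds are proved in Section 4, and two technical proofs are collected in Section 5.

### 1.2 The model

Fix $0<a\le A$, $\gamma>0$, $0<s\le1$ and $L\ge1$. Let $\mathcal F$ be the class of continuous densities $f\le L$ for which there exist $\|\theta\|\le1$, $\alpha\in[a,A]$ and $C\in[1/L,L]$ such that
$$|\varphi_\delta(\theta)-f(\theta)+C\delta^\alpha|\le L\delta^{\alpha+\gamma},\qquad 0<\delta\le1, \tag{1.2}$$
$$f(\theta)-f(x)\ge L^{-1}\min(1,\|x-\theta\|)^{\alpha/s},\qquad x\in\mathbb R^d. \tag{1.3}$$
The quantities θ, α and $C$ are determined by $f$. Condition (1.2) is a uniform form of condition (2.6) of [3], in which the last coefficient may vanish.

Condition (1.3) gives $D(\varepsilon)\le2(L\varepsilon)^{s/\alpha}$ for $\varepsilon<1/L$. On the other hand, (1.2) and Markov's inequality show that $f(\theta)-f<4L\delta^\alpha$ on at least half of $B(\theta,\delta)$. Hence $D(\varepsilon)$ is at least a multiple of $\varepsilon^{1/\alpha}$. *For $s=1$, the peak index therefore exists and equals $1/\alpha$*, as envisaged in [3].

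### 1.3 Examples

• The densities proportional to $e^{-\|x\|}$, considered in [3] for $d=1,2$, have $\alpha=\gamma=s=1$. For the class with $A=\gamma=s=1$, not knowing the mode changes the rate for α from $n^{-1/5}$ to $n^{-1/6}$ when $d=1$, and from $n^{-1/6}$ to $n^{-1/8}$ when $d=2$.

• The density proportional to $\exp(-x_1^2-x_2^4)$ has $\alpha=\gamma=2$ and $\kappa=1/4$, which corresponds to $s=1/2$. For the class with $A=2$ and these values of γ and $s$, the rate changes from $n^{-1/5}$ to $(\log n/n)^{1/18}$.

• For $d\ge2$, Proposition 4.1 below yields a density for which (1.1) holds *without remainder* along a piece of hyperplane, with an index that varies linearly along it.

## 2 Estimation of the regularity index at the mode

Throughout, $K$ denotes a positive constant that may change from line to line and does not depend on $n$ or on $f\in\mathcal F$. The symbols $\mathrm O$ and $\mathrm O_{\mathbf P}$ are uniform over $\mathcal F$.

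### 2.1 Definition of the estimator

Let $\hat\varphi_\delta(x)$ be the ratio $\varphi_\delta(x)$ with μ replaced by the empirical measure. We split the sample into two halves, which affects only constants.

The first half provides an estimator $\hat\theta$ of the mode. The simplest choice is the *grid estimator* with radius $u$, which maximizes $\hat\varphi_u$ over $(u/\sqrt d)\mathbb Z^d\cap B(0,2)$. With the second half we form
$$\hat\alpha=\log_2\frac{\hat\varphi_{2\delta}(\hat\theta)-\hat\varphi_{4\delta}(\hat\theta)}{\hat\varphi_{\delta}(\hat\theta)-\hat\varphi_{2\delta}(\hat\theta)},\qquad
\hat C=\frac{\hat\varphi_{\delta}(\hat\theta)-\hat\varphi_{2\delta}(\hat\theta)}{(2^{\hat\alpha}-1)\delta^{\hat\alpha}}. \tag{2.1}$$
These are projected on $[a,A]$ and $[1/L,L]$, and are given arbitrary values there when undefined. This is the fixed-radius form of the estimator of [3], which descends from Pickands [11] and Drees and Kaufmann [8].

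### 2.2 Asymptotic results

We call $\rho_n$ the *minimax rate* for a functional $T$ if
$$\mathcal R_n(M)=\inf_{\hat T}\sup_{f\in\mathcal F}\mathbf P_f\big(\|\hat T-T(f)\|\ge M\rho_n\big)$$
satisfies $\lim_{M\to\infty}\limsup_n\mathcal R_n(M)=0$, and $\liminf_n\mathcal R_n(M)>0$ for some $M>0$. Set
$$v_n=n^{-\gamma/(2A+2\gamma+d)},\qquad
t_n=\begin{cases}(\log n/n)^{s/(2A+d)}&\text{if }d\ge2\text{ and }s<1,\\ n^{-s/(2A+d)}&\text{otherwise.}\end{cases}$$

**Theorem 2.1** *Assume that $a<A$ and that $L$ is large enough in terms of $d,a,A,\gamma,s$. On $\mathcal F$, the minimax rate for θ is $t_n$, and the minimax rate for α is*
$$r_n=v_n+t_n^{\gamma/(1+\gamma)}.$$
*If θ is known, the minimax rate for α is $v_n$. When $s=1$, all these rates are unchanged if $\mathcal F$ is restricted to densities whose upper level sets are convex.*

Comparing the two terms of $r_n$ gives the rate for the peak index.

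**Corollary 2.1** *Under the assumptions of Theorem 2.1 with $s=1$, the minimax rate for κ is $v_n$ if $d=1$ and $A\le1/2$. In every other case it is the strictly slower rate $n^{-\gamma/((1+\gamma)(2A+d))}$.*

The second theorem concerns bias reduction. At a known point, extrapolation in δ improves the rate for the value of the density from $n^{-\alpha/(2\alpha+d)}$ to $n^{-\beta/(2\beta+d)}$, where $\beta=\alpha+\gamma$.

**Theorem 2.2** *Assume that $s=1$, that $a=A=\alpha$, and that $L$ is large enough. The minimax rate for $f(\theta)$ is*
$$n^{-\alpha/(2\alpha+d)}\quad\text{if }\alpha\ge1,\qquad\qquad n^{-\beta/(2\beta+d)}+n^{-\beta/((1+\gamma)(2\alpha+d))}\quad\text{if }\alpha<1 .$$
*It is unchanged if the upper level sets are required to be convex.*

The upper bounds rest on two propositions. The first is proved in Section 5.

**Proposition 2.1** *The grid estimator satisfies $\|\hat\theta-\theta\|=\mathrm O_{\mathbf P}(u^s)$ in each of the following cases:*

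(i) *$u=(\log n/n)^{1/(2A+d)}$;*

(ii) *$s=1$ and $u=n^{-1/(2A+d)}$.*

**Proposition 2.2** *Let $e=t/\delta+\delta^\gamma+(n\delta^{2A+d})^{-1/2}$, where $t\ge 0$ and $\delta>0$ depend on $n$ and $e\log n\to0$. Conditionally on any value of $\hat\theta$ with $\|\hat\theta-\theta\|\le t$,*
$$\hat\alpha-\alpha=\mathrm O_{\mathbf P}(e),\qquad \hat C-C=\mathrm O_{\mathbf P}(e\log n).$$

**Proof of Proposition 2.2** We integrate the nonnegative function $f(\theta)-f$ over the balls
$$B(\theta,\delta-t)\subset B(\hat\theta,\delta)\subset B(\theta,\delta+t). \tag{2.2}$$
By (1.2), this gives $f(\theta)-\varphi_\delta(\hat\theta)=C\delta^\alpha\big(1+\mathrm O(t/\delta+\delta^\gamma)\big)$. The conditional variance of $\hat\varphi_\delta(\hat\theta)$ is at most $K/(n\delta^d)$. Therefore
$$\hat\varphi_{j\delta}(\hat\theta)=f(\theta)-C(j\delta)^\alpha+\mathrm O_{\mathbf P}(e\delta^\alpha),\qquad j=1,2,4. \tag{2.3}$$
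Substitution in (2.1) gives the result, since $\log(1/\delta)\le\log n$. ■

**Proof of the upper bounds in Theorems 2.1 and 2.2** The rate $t_n$ for θ follows from Proposition 2.1, except when $d=1$ and $s<1$. That case is Proposition 3.1 below.

For α, take $t=Mt_n$ and $\delta=r_n^{1/\gamma}$ in Proposition 2.2, so that $e=\mathrm O(r_n)$. If θ is known, take $t=0$ and $\delta=v_n^{1/\gamma}$.

In Theorem 2.2 with $\alpha<1$, use $\big(2^\alpha\hat\varphi_\delta(\hat\theta)-\hat\varphi_{2\delta}(\hat\theta)\big)/(2^\alpha-1)$ with $\delta=r_n^{1/\gamma}$. By (2.3), its error is $\mathrm O_{\mathbf P}(r_n^{\beta/\gamma})$, which is the stated rate. For $\alpha\ge1$, use $\hat\varphi_{t_n}(\hat\theta)$. The second inclusion in (2.2) bounds its conditional bias by $\mathrm O_{\mathbf P}(t_n^\alpha)$, and its conditional standard deviation is $\mathrm O(t_n^\alpha)$. ■

We shall twice use a standard maximal inequality (van der Vaart and Wellner [16], Theorem 2.14.1). If $\mu_N$ is the empirical measure of $N$ observations and $E$ is a fixed Borel set, then
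$$\mathbf E\sup_{B(x,\delta)\subset E}\big|(\mu_N-\mu)(B(x,\delta))\big|^2\le K\mu(E)/N. \tag{2.4}$$

**Remark 1** The loss in Corollary 2.1 is the price of assuming an expansion for ball masses only. Suppose in addition that $f(x)=f(\theta)-c\|x-\theta\|^\alpha+\mathrm O(\|x-\theta\|^{\alpha+\gamma})$, uniformly. Among balls of a given radius, the mean of $\|\cdot-\theta\|^\alpha$ is smallest on the one centered at θ. So, as soon as $\|\hat\theta-\theta\|\le\delta$,
$$\max_{\|x-\hat\theta\|\le\delta}\varphi_\delta(x)=f(\theta)-C\delta^\alpha+\mathrm O(\delta^{\alpha+\gamma}).$$
By (2.4), using the empirical versions of these maxima in (2.1) restores the rate $v_n$.

**Remark 2** Our estimators use the parameters of the class. We do not address adaptation to them.

## 3 Locating the mode on the real line

In this section $d=1$ and $u=n^{-1/(2A+1)}$. The logarithm in Proposition 2.1 (i) pays for comparing polynomially many grid points. We use (1.2) to reduce them to a bounded number. The argument composes reflections, a classical device in the theory of symmetric derivatives (Thomson [13]).

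### 3.1 A test based on reflections

Apply Propositions 2.1 (i) and 2.2 to a third of the available observations. For some $0<c<1/(2A+1)$, we obtain $\tilde\theta,\tilde\alpha,\tilde C$ that lie within $n^{-c}$ of $\theta,\alpha,C$ with probability tending to one. We condition on such values, and put $c'=c\min(1,\gamma)/(2A+2)$.

Consider three closed intervals of common length $r\ge u$ inside $[\tilde\theta-2n^{-c},\tilde\theta+2n^{-c}]$. Call this triple *admissible* if its smallest mutual distance $b$ is at least $r$ and its largest is at most $bn^{c'}$.

For an admissible triple and a constant $0<\varepsilon\le1/4$, set $w=\varepsilon b$ and $e=6Lw^{\tilde\alpha}$. Let $W$ be the closed $6b$-neighborhood of the three intervals. Let $F=\hat\varphi_w$ be computed from $N$ fresh observations, and let
$$P(y)=\frac1{2w}\int_{y-w}^{y+w}2\tilde C(1+\tilde\alpha)|z|^{\tilde\alpha}\,dz .$$
An interval of the triple *passes* if it contains a point $x$ such that, for all $z\in W$,
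$$F(z)\le F(x)+e,\qquad |F(z)+F(2x-z)-2F(x)+P(z-x)|\le e. \tag{3.1}$$

**Lemma 3.1** *For ε small enough and $n$ large enough:*

(i) *an interval containing θ passes with probability at least $1-K/(Nb^{2A+1})$;*

(ii) *whatever the observations, at least one of the three intervals fails.*

**Proof of Lemma 3.1** (i) We try $x=\theta$. We have $\varphi_w\le f(\theta)$ everywhere, and $f(\theta)-\varphi_w(\theta)\le2Lw^\alpha$.

Let $m$ be the odd extension of $\delta\mapsto\mu(B(\theta,\delta))$. For $z\in W$, put $y=|z-\theta|$ and $Y=y+w$, so that $Y\le K\min(bn^{c'},n^{-c})$. By (1.2) and the accuracy of $\tilde\alpha$ and $\tilde C$,
$$\begin{aligned}\varphi_w(z)+\varphi_w(2\theta-z)&=\frac{m(y+w)-m(y-w)}{2w}\\&=2f(\theta)-P(y)+\mathrm O\big(Y^{1+\alpha+\gamma}/w+Y^\alpha n^{-c}\log n\big).\end{aligned}$$
The choice of $c'$ makes the remainder $\mathrm o(w^\alpha)$, and $w^\alpha\sim w^{\tilde\alpha}$. Thus (3.1) holds with $\varphi_w$ in place of $F$ and $5e/6$ in place of $e$.

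The arguments of $F$ in (3.1) range over six fixed intervals of length $\mathrm O(b)$. On these, (2.4) gives $\mathbf E\sup|F-\varphi_w|^2\le Kb/(Nw^2)$. Markov's inequality proves (i).

(ii) Suppose that $x_0<x_1<x_2$ satisfy (3.1), one in each interval. By symmetry we may assume that $p=x_1-x_0\le x_2-x_1$, and then $b\le p\le3b$. The first inequality in (3.1) gives $|F(x_0)-F(x_1)|\le e$.

The reflection of $z$ about $x_0$ coincides with the reflection of $z+2p$ about $x_1$. Subtracting the two corresponding relations in (3.1), we get
$$|F(z+2p)-F(z)+Q(z-x_0)|\le4e,\qquad z\in\{x_2-2p,\,x_2\}, \tag{3.2}$$
where $Q(y)=P(y+p)-P(y)$. Since $w\le p/4$, we have $Q(y)\asymp p(y+p)^{\tilde\alpha-1}$ for $y\ge0$, with constants independent of ε.

Put $y=x_2-2p-x_0\ge0$. As $F(x_2-2p)\le F(x_2)+e$, relation (3.2) gives $Q(y)\le5e$. Hence $0<Q(y+2p)\le Ke$, and (3.2) yields $|F(x_2\pm2p)-F(x_2)|\le Ke$.

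Now (3.1) with $x=x_2$ and $z=x_2+2p$ gives $P(2p)\le Ke\le K\varepsilon^ab^{\tilde\alpha}$, where $K$ is independent of ε. But $P(2p)\ge b^{\tilde\alpha}/L$, a contradiction for small ε. ■

### 3.2 Removing the logarithm

**Proposition 3.1** *Let $d=1$. For every $\eta>0$ there are an estimator $\hat\theta$ and a constant $M$ such that $\sup_{\mathcal F}\mathbf P_f(|\hat\theta-\theta|>Mu^s)\le\eta$ for all large $n$.*

**Proof of Proposition 3.1** There is a constant $k$ such that any family of more than $k$ non-overlapping intervals of length $r\ge u$, in the above window, contains an admissible triple. To see this, keep every other interval, and color each pair at distance $b$ by $\lfloor\log(1/b)/(c'\log n)\rfloor$. There are at most $1+1/c'$ colors, so Ramsey's theorem provides a monochromatic triple. Such a triple is admissible.

Start with the interval centered at $\tilde\theta$ whose length $2^{j_1}u$ lies in $[2n^{-c},4n^{-c})$, where $j_1$ is an integer. Fix $j_0\ge1$. For $j=j_1-1,\dots,j_0$, proceed as follows.

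1. Halve all current intervals, so that they have length $2^ju$.
2. Take $N_j=\lfloor n/(6j^2)\rfloor$ fresh observations.
3. As long as more than $k$ intervals remain, pick an admissible triple and delete an interval that fails. One exists by Lemma 3.1 (ii).

This uses less than a third of the observations. At stage $j$ there are at most $(2k)^3$ possible triples, all determined before the fresh observations are drawn. By Lemma 3.1 (i), the probability of ever deleting an interval that contains θ is at most $K\sum_{j\ge j_0}j^22^{-j}$. This is below $\eta/3$ if $j_0$ is large.

Cover the remaining intervals by a grid of mesh $u$, and let $\hat\theta$ maximize $\hat\varphi_u$ over this grid, using the last third of the observations. The number of grid points is bounded, so the largest of the errors $|\hat\varphi_u-\varphi_u|$ is $\mathrm O_{\mathbf P}(u^A)$.

If θ has not been lost, some grid point is within $u/2$ of it, and there $f(\theta)-\varphi_u\le Ku^\alpha$ by (2.2). Hence $f(\theta)-\varphi_u(\hat\theta)=\mathrm O_{\mathbf P}(u^\alpha)$. Condition (1.3) then gives $|\hat\theta-\theta|=\mathrm O_{\mathbf P}(u^s)$. ■

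## 4 Lower bounds

We write $\mathsf S_\delta g(x)$ and $\mathsf B_\delta g(x)$ for the means of $g$ over the sphere and the ball with center $x$ and radius δ. We fix a smooth nonincreasing function χ, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. The functions below depend on $n$, which is always large, but the constants do not.

### 4.1 Profiles, and the case of a known mode

Let $\|\theta\|\le1$ and $\alpha\in[a,A]$. A continuous function $0\le g\le K$ on $\overline B(0,3)$ is a *profile* with mode θ and index α if, for some $c\asymp1$,
$$g(x)-g(\theta)\ge K^{-1}\|x-\theta\|^{\alpha/s},\qquad \mathsf B_\delta g(\theta)=g(\theta)+c\delta^\alpha+\mathrm O(\delta^{\alpha+\gamma})\quad(\delta\le1). \tag{4.1}$$
It suffices to check the second condition with $\mathsf S_\delta$ in place of $\mathsf B_\delta$.

Choose a constant $H$ such that all functions $g$ under consideration take values in $[0,H/2]$. Put
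$$q_g=\min\{H-g,\;H(3-\|x\|)\}\ \text{ on }\overline B(0,3),\qquad Z_g=\int q_g,\qquad f_g=q_g/Z_g,$$
with $q_g=0$ elsewhere. On $B(0,2)$ we have $q_g=H-g$. So, for large $L$, a profile gives a density $f_g\in\mathcal F$ with the same mode and index. If $g$ has convex lower level sets, then $f_g$ has convex upper level sets.

For three functions $g_*,g,g'$ with values in $[0,H/2]$, put $e=q_g-q_{g_*}$ and $e'=q_{g'}-q_{g_*}$. These vanish where $q_{g_*}<H/2$. Hence
$$\Big|\int\frac{f_gf_{g'}}{f_{g_*}}-1\Big|=\frac{\big|Z_{g_*}\int ee'/q_{g_*}-\int e\int e'\big|}{Z_gZ_{g'}}\le K\int|g-g_*||g'-g_*|+K\int|g-g_*|\int|g'-g_*|. \tag{4.2}$$
In particular, if two profiles satisfy $\int(g-g_*)^2=\mathrm O(1/n)$, then the $\chi^2$ divergence between the laws of the two samples is bounded. By Le Cam's method (Tsybakov [15], Theorem 2.2), the difference between the two values of any functional is then a lower bound for its minimax rate.

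Below, $R$ always lies between $1/n$ and a negative power of $n$, and $0\le h\le R^\gamma$. Thus $h\log n\to0$, and $r^h\to1$ uniformly for $1/n\le r\le4$. Define
$$P_h(r)=r^A\max(1,R/r)^h\quad(r>0),\qquad P_h(r)=0\quad(r\le0).$$
We have $h(1+|\log(r/R)|)\le Kr^\gamma$ for $r\ge R/4$. It follows that $P_h(r)=R^hr^{A-h}+\mathrm O(r^{A-h+\gamma})$ on $(0,1]$. Moreover, the inequality $e^x-1\le xe^x$ gives
$$0\le P_h(y)-P_0(y)\le Khr^A\log(9R/r)\qquad\text{for }y\le r,\quad 1/n\le r\le R. \tag{4.3}$$

Take $R=v_n^{1/\gamma}$ and $h=v_n$. Then $P_0(\|x\|)$ and $P_h(\|x\|)$ are radially increasing profiles with mode 0 and indices $A$ and $A-h$. Their squared $L^2$ distance is $\mathrm O(h^2R^{2A+d})=\mathrm O(1/n)$. This proves the lower bound $v_n$, by an argument of the kind used by Hall and Welsh [9] for the tail index.

With the same $R$, the profiles $\|x\|^A$ and $\|x\|^A+R^{A+\gamma}\chi(\|x\|/R)$ are also at squared distance $\mathrm O(1/n)$. Their normalizing constants differ by $\mathrm o(R^{A+\gamma})$. This gives the lower bound $n^{-\beta/(2\beta+d)}$ in Theorem 2.2.

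### 4.2 The case $s=1$

Let $t=n^{-1/(2A+d)}$ and $R=t^{1/(1+\gamma)}$, so that $t/R=R^\gamma$. Let $\theta_\pm=(\pm t,0,\dots,0)$ and $p_+(r)=r^A$. For a small constant ε, we make one of two choices for $p_-$:
$$\text{(I)}\ \ p_-(r)=R^hr^{A-h},\quad h=\varepsilon t/R;\qquad\quad\text{(II)}\ \ p_-(r)=r^A+\eta,\quad\eta=\varepsilon t\min(t^{A-1},R^{A-1}).$$
We shall construct two close profiles whose means over small spheres about $\theta_\pm$ are exactly $p_\pm$. In this paragraph $K$ does not depend on ε.

*One function for two centers.* Regard $p_\pm$ as functions of $r=\|x\|$. Put $E=(p_++p_-)/2$, and let $U$ be radial with
$$U'(r)=\tfrac12r^{1-d}\int_0^r(p_+-p_-)(y)\,y^{d-1}dy,$$
so that $\Delta U=(p_+-p_-)/2$. For $t\le r\le2R$ and each fixed $j\ge0$,
$$|\nabla^jE|\le Kr^{A-j},\qquad|\nabla^j(p_+-p_-)|\le K\varepsilon t\,r^{A-1-j},\qquad|\nabla^{j+1}U|\le K\varepsilon t\,r^{A-j}. \tag{4.4}$$
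In case (I) this follows from $hr\log(9R/r)\le K\varepsilon t$, and in case (II) from $\eta\le K\varepsilon t\,r^{A-1}$.

Let $w$ be radial and smooth away from 0, and let $\|x\|=\delta\ge2t$. Rotation invariance gives the first identity below. Differentiating it in $t$ and using the divergence theorem gives the second:
$$\mathsf S_\delta w(\theta_\pm)=\mathsf S_tw(x),\qquad \mathsf S_\delta(\partial_1w)(\theta_\pm)=\pm\frac td\,\mathsf B_t(\Delta w)(x). \tag{4.5}$$

The Taylor expansions of $\mathsf S_t$ and $\mathsf B_t$ are power series in $t^2\Delta$ with constant term 1 (Pizzetti's formula, see [6]). Fix an integer $J$ with $2J>A+d$. Let $Q_1$ and $Q_2$ be the reciprocals of these two series, truncated at degree $J-1$. Define
$$G=Q_1(t^2\Delta)E+\frac dt\,\partial_1Q_2(t^2\Delta)U,\qquad \tilde G=\chi(r/R)\,G+\big(1-\chi(r/R)\big)r^A,$$
and put $m_\pm(\delta)=\mathsf S_\delta\tilde G(\theta_\pm)$. By (4.4), (4.5) and Taylor's formula,
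$$m_\pm(\delta)=p_\pm(\delta)+\mathrm O\big(\delta^A(t/\delta)^{2J}\big),\qquad 2t\le\delta\le R/2. \tag{4.6}$$
Also by (4.4),
$$|\nabla^j(\tilde G-r^A)|\le K(\varepsilon+t/r)\,r^{A-j},\qquad r\ge t,\quad j\le2. \tag{4.7}$$
The second term of $G$ is odd, so $\mathsf S_\delta\tilde G(0)=\delta^A+\mathrm O(t\delta^{A-1})$. By (4.7), moving the center to $\theta_\pm$ adds an error of the same order. For $\delta\ge R/4$, both $t\delta^{A-1}$ and $p_+(\delta)-p_-(\delta)$ are $\mathrm O(\delta^{A+\gamma})$. Hence
$$m_\pm(\delta)=p_\pm(\delta)+\mathrm O(\delta^{A+\gamma}),\qquad R/4\le\delta\le1. \tag{4.8}$$

*The two profiles.* With $y=\|x-\theta_\pm\|$, set
$$g_\pm(x)=p_\pm(y)+\big(1-\chi(\varepsilon y/t)\big)\big[\tilde G(x)-m_\pm(y)\big]+\big(1-\chi(4y/R)\big)\big[m_\pm(y)-p_\pm(y)\big].$$
The first bracket has mean zero on spheres about $\theta_\pm$. So $\mathsf S_\delta g_\pm(\theta_\pm)=p_\pm(\delta)$ for $\delta\le R/4$. Together with (4.8), this gives the second condition in (4.1). The index $\alpha_\pm$ is the exponent in $p_\pm$.

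For $y\ge t/\varepsilon$, (4.7) gives $|\nabla^j(\tilde G-p_\pm(y))|\le K\varepsilon y^{A-j}$ for $j\le2$. These bounds are preserved by averaging over rotations about $\theta_\pm$, and by the two cutoffs. Therefore
$$g_\pm-p_\pm(0)=\big(p_\pm(y)-p_\pm(0)\big)(1+v),\qquad|\nabla^jv|\le K\varepsilon y^{-j}\quad(j\le2),$$
with $v=0$ near $\theta_\pm$. For small ε this proves the first condition in (4.1). It also shows that $y^2(1+v)^{2/\alpha_\pm}$ has Hessian $2I+\mathrm O(\varepsilon)$ and is convex. So $g_\pm$ has convex lower level sets. We now fix ε.

*Conclusion.* For $y\ge2t/\varepsilon$ we have $g_\pm-\tilde G=\chi(4y/R)(p_\pm-m_\pm)$. At distance $\mathrm O(t)$ from the origin, both profiles are $\mathrm O(t^A)$. Thus (4.6) gives
$$g_+-g_-=\mathrm O\big(t^A(1+\|x\|/t)^{A-2J}\big).$$
It follows that $\int(g_+-g_-)^2=\mathrm O(1/n)$ and $Z_{g_+}-Z_{g_-}=\mathrm O(t^{A+d})$.

In case (I), the modes differ by $2t$ and the indices by $\varepsilon t^{\gamma/(1+\gamma)}$. With Paragraph 4.1, this proves Theorem 2.1 for $s=1$.

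In case (II), both indices equal $A$. Since $t^{A+d}=\mathrm o(\eta)$, the maxima $H/Z_{g_+}$ and $(H-\eta)/Z_{g_-}$ differ by an amount of order η. Finally, $\eta=\varepsilon t^A$ if $A\ge1$, and $\eta=\varepsilon t^{(A+\gamma)/(1+\gamma)}$ if $A<1$. This proves Theorem 2.2. ■

### 4.3 The case $s<1$, $d=1$: twin peaks

Let $u=n^{-1/(2A+1)}$, $t=u^s$, $R=t^{1/(1+\gamma)}$ and $h=\varepsilon t/R$. Put $G=0$ on $[0,t]$ and, for $y\ge0$,
$$G(-y)=2\sum_{j\ge0}\big[P_0(y-2jt)-P_h(y-(2j+1)t)\big],$$
$$G(t+y)=2\sum_{j\ge0}\big[P_h(y-2jt)-P_0(y-(2j+1)t)\big].$$
The function $G$ is continuous. By telescoping,
$$G(y)+G(-y)=2P_0(y),\qquad G(t+y)+G(t-y)=2P_h(y)\qquad(y\ge0). \tag{4.9}$$

We claim that both sums are of exact order $y^A$ for $0<y\le3$, apart from the upper bound on $G(t+y)$ for $y\le t$, where $G(t+y)=2P_h(y)\ge2y^A$.

First replace $P_h$ by $P_0$. All brackets are then nonnegative and their sum is at most $y^A$. If $y\le4t$, the first bracket is at least $(1-(3/4)^A)y^A$. If $y>4t$, at least $y/(8t)$ brackets have $(2j+1)t\le y/2$, and each of these is at least $K^{-1}ty^{A-1}$.

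Now restore $P_h$. This does not change $G(-y)$ for $y\le t$. For $y>t$, put $r=\min(y,R)$. At most $2r/t$ terms change, so by (4.3) the total change is at most
$$K(r/t)\,hr^A\log(9R/r)\le K\varepsilon y^A.$$
The claim follows for small ε.

Let ω be the odd $2t$-periodic function equal to $\varepsilon\min(x,t-x)^A$ on $[0,t]$. It is odd about both 0 and $t$. For small ε, the claim gives $G+\omega\ge K^{-1}\operatorname{dist}(x,\{0,t\})^A$. With $b(x)=u^A(1-|x|/u)_+$, define
$$g_0=G+\omega+b(\cdot-t)-b(\cdot+t),\qquad g_1=G+\omega+b-b(\cdot-2t).$$
Put $\theta_0=0$, $\theta_1=t$, $\alpha_0=A$ and $\alpha_1=A-h$. The function $g_i-G$ is odd about $\theta_i$, so (4.9) gives the second condition in (4.1).

The negative bumps sit where $G\asymp t^A\gg u^A$. Hence $g_i\ge K^{-1}\min(|x-\theta_i|,u)^A$ for $|x-\theta_i|\le2t$, and $g_i\ge K^{-1}|x-\theta_i|^A$ elsewhere. Since $\alpha_i/s\ge A$ and $t^{\alpha_i/s}\asymp u^A$, the first condition in (4.1) holds too.

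Finally, $\int(g_0-g_1)^2\le Ku^{2A+1}=K/n$. The modes differ by $t$ and the indices by $\varepsilon t^{\gamma/(1+\gamma)}$. With Paragraph 4.1, this proves Theorem 2.1 in the present case. ■

### 4.4 The case $s<1$, $d\ge2$: a ridge with varying index

On the line, Section 3 left only a bounded number of competing peaks. In higher dimension there can be a continuum of them. Let $\sigma_\alpha$ be the mean of $|x_1|^\alpha$ over the unit sphere. The next result is proved in Section 5.

**Proposition 4.1** *Let $d\ge2$, $0<\varepsilon\le1/8$ and $\varepsilon<A$. There is a continuous function Γ on $\overline B(0,1)$ such that*
$$\tfrac12|x_1|^{A-\varepsilon x_2}\le\Gamma(x)\le2|x_1|^{A-\varepsilon x_2},$$
*and such that, whenever $x_1=0$ and $\|x\|+\delta\le1$,*
$$\mathsf S_\delta\Gamma(x)=\sigma_\alpha\delta^\alpha\qquad\text{with }\alpha=A-\varepsilon x_2 .$$

Let $u=(\nu\log n/n)^{1/(2A+d)}$, $t=u^s$ and $R=t^{1/(1+\gamma)}$. The constant $\nu>0$ is chosen last, and the other constants do not depend on it. For $0\le z\le t$, put $\theta_z=(0,z,0,\dots,0)$ and $\alpha_z=A-\varepsilon z/R$.

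*The ridge.* Define
$$G(x)=\chi(2\|x\|/R)\,R^A\Gamma(x/R)+\big(1-\chi(2\|x\|/R)\big)\sigma_A\|x\|^A .$$
For $\delta\le R/4$, Proposition 4.1 gives
$$\mathsf S_\delta G(\theta_z)=p_z(\delta):=\sigma_{\alpha_z}R^{A-\alpha_z}\delta^{\alpha_z}.$$
Also $\mathsf S_\delta G(0)=\sigma_A\delta^A$ for every δ. Since $G\ge0$, inclusions as in (2.2) give $\mathsf B_\delta G(\theta_z)=\mathsf B_\delta G(0)(1+\mathrm O(t/\delta))$ for $R/4\le\delta\le1$. In this range $t/\delta=\mathrm O(\delta^\gamma)$ and $p_z(\delta)=\sigma_A\delta^A(1+\mathrm O(\delta^\gamma))$. So $G$ satisfies the second condition in (4.1) at every $\theta_z$, with index $\alpha_z$.

*Lifting the ridge.* The function $G$ vanishes on a piece of hyperplane, so it violates the first condition in (4.1). We repair this with a term whose spherical means are very small.

Write $x=(x_1,x')$. Let $d_k=2^{k+2}t$ for $k=0,1,\dots$, up to the first $k$ with $d_k\ge R$. Put
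$$\psi_0(x')=\chi(\|x'\|/d_0),\qquad\psi_k(x')=\chi(\|x'\|/d_k)-\chi(\|x'\|/d_{k-1}),\qquad w_k=d_k^{1/s}n^{2\varepsilon d_k/(AR)}.$$
Then $w_0\asymp u$. For small ε there is $c>0$ such that $w_k/d_k\le(2R)^{1/s-1}n^{4\varepsilon/A}\le n^{-c}$.

Fix an integer $J>\max(d,1/c)$. Let ζ be smooth, supported in $[-2,2]$, equal to 1 on $[-1,1]$, and with vanishing moments of orders $0,\dots,J-1$. For a small constant η, set
$$\ell(x)=\eta\sum_kd_k^{A/s}\zeta(x_1/w_k)\psi_k(x'),\qquad g_*=G+\ell .$$

If $\psi_k(x')>0$ and $|x_1|\ge w_k$, then $|x_2|\le2d_k$ and $|x_1|/R\ge1/n$. Hence $G(x)\ge K^{-1}w_k^An^{-2\varepsilon d_k/R}=K^{-1}d_k^{A/s}$. If $|x_1|<w_k$, then $\zeta(x_1/w_k)=1$. So, for small η,
$$g_*\ge G/2+\eta\sum_kd_k^{A/s}\psi_k .$$
The sum is of order $(t+\|x'\|)^{A/s}$ when $\|x'\|\le R$. Moreover $G\ge K^{-1}\|x\|^A$ when $|x_1|\ge\|x'\|$ or $\|x\|\ge R$. Consequently
$$g_*(x)\ge K^{-1}(t+\|x\|)^{A/s}\ge K^{-1}u^A\qquad\text{on }\overline B(0,3). \tag{4.10}$$

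Let $m_z(y)=\mathsf S_y\ell(\theta_z)$. The $k$-th term of ℓ contributes only if $y\le Kd_k$ and, for $k\ge1$, only if also $y\ge d_k/4$. For $4w_k\le y\le Kd_k$, its contribution has the form $\eta d_k^{A/s}\int\zeta(y\tau/w_k)\Psi(\tau)\,d\tau$.

Here $\Psi(\tau)$ is a constant multiple of $(1-\tau^2)^{(d-3)/2}$ times the mean of $\psi_k$ over a sphere of $\mathbb R^{d-1}$ with fixed center and radius $y\sqrt{1-\tau^2}$. Its derivatives up to order $J$ are bounded on $|\tau|\le1/2$. By the vanishing moments, the integral is $\mathrm O((w_k/y)^J)$. Hence
$$|m_z(y)|\le Ku^A(1+y/u)^{-J}+K/n. \tag{4.11}$$

*The profiles.* By (4.10) and (4.11), there is a constant $T$ such that $|m_z(y)|\le g_*(x)/2$ whenever $y=\|x-\theta_z\|\ge Tu$. Define
$$g_z(x)=\chi\Big(\frac y{Tu}\Big)p_z(y)+\Big(1-\chi\Big(\frac y{Tu}\Big)\Big)\big(g_*(x)-m_z(y)\big).$$
This function has the same spherical means about $\theta_z$ as $G$. Each of the two functions combined here is at least $K^{-1}y^{\alpha_z/s}$ where it is used. So $g_z$ is a profile with mode $\theta_z$ and index $\alpha_z$. Since $g_*$ and $p_z$ are $\mathrm O(u^A)$ for $y\le2Tu$, the difference $|g_z-g_*|$ obeys the bound (4.11).

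*Conclusion.* We use the second moment method for mixtures (Ingster and Suslina [10]). Let $\mathcal Z_0\subset[0,t/3]$ and $\mathcal Z_1\subset[2t/3,t]$ each consist of $N\asymp\sqrt{t/u}$ points spaced by $\sqrt{ut}$. As $s<1$, $N$ exceeds a positive power of $n$. By (4.2) and (4.11),
$$\int\frac{f_{g_z}^2}{f_{g_*}}\le1+\frac{K\nu\log n}n,\qquad\int\frac{f_{g_z}f_{g_{z'}}}{f_{g_*}}=1+\mathrm o(1/n)\quad(z\ne z').$$
For the second estimate, note that every point is at distance at least $\sqrt{ut}/2$ from one of $\theta_z$ and $\theta_{z'}$.

Consider the uniform mixture over $\mathcal Z_i$ of the laws of the sample. Its $\chi^2$ divergence from the law under $f_{g_*}$ is at most $n^{K\nu}/N+\mathrm o(1)$, which tends to 0 for small ν. So the total variation distance between the two mixtures tends to 0.

The modes in the two groups differ by at least $t/3$, and the indices by at least $\varepsilon t^{\gamma/(1+\gamma)}/3$. This completes the proof of Theorem 2.1. ■

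## 5 Some proofs

**Proof of Proposition 2.1** Some grid point $x^*$ lies within $u/2$ of θ, and (2.2) gives $f(\theta)-\varphi_u(x^*)\le Ku^\alpha$. For a grid point $x$ with $\|x-\theta\|\ge2u$, (1.3) gives $f(\theta)-\varphi_u(x)\ge K^{-1}\|x-\theta\|^{\alpha/s}$.

Put $\xi(x)=|\hat\varphi_u(x)-\varphi_u(x)|$. For large $M$, a grid point with $\|x-\theta\|\ge Mu^s$ can be selected only if
$$\xi(x)+\xi(x^*)\ge K^{-1}\|x-\theta\|^{\alpha/s}. \tag{5.1}$$

In case (i), Bernstein's inequality and a union bound give $\max\xi\le Ku^A\le Ku^\alpha$ with probability tending to one. This excludes (5.1) for large $M$.

In case (ii), $nu^d\ge1$, so Rosenthal's inequality gives $\mathbf E\,\xi(x)^p\le Ku^{Ap}$ for any fixed $p>\max(2,d/a)$. By Markov's inequality, the probability that (5.1) occurs for some such grid point is at most
$$K\sum_{\|x-\theta\|\ge Mu}\big(u/\|x-\theta\|\big)^{ap}\le KM^{d-ap}.$$
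This tends to 0 as $M\to\infty$. ■

**Proof of Proposition 4.1** The construction uses the moment method for spherical means centered on a hyperplane (compare Courant and Hilbert [6], Chapter VI).

For an even function $\phi$, let $\mathcal I\phi(y)=\frac y2\int_0^y\phi$. Let $\Phi(y,z)=|y|^{A-\varepsilon z}$ for $|y|,|z|\le1$, and write $\Phi_m=\partial_z^m\Phi$. Define
$$\Gamma(x)=\sum_{j\ge0}\frac{(-1)^j}{j!}\,\mathcal I^j\big[\Phi_{2j}(\cdot,x_2)\big](x_1).$$

Put $\alpha=A-\varepsilon z>0$. Cauchy's estimate on a disc of radius $1/(2\varepsilon)$ about $z$, and direct integration, give
$$|\Phi_m(y,z)|\le m!\,(2\varepsilon)^m|y|^{\alpha-1/2},\qquad \mathcal I^j|y|^p\le\frac{|y|^{p+2j}}{(2j-1)!!}\quad(p\ge-1/2). \tag{5.2}$$
Since $(2j)!=2^jj!\,(2j-1)!!$, the term of index $j\ge1$ is at most $(8\varepsilon^2)^j|x_1|^{A-\varepsilon x_2}$ in absolute value. This proves that Γ is continuous and satisfies the two-sided bound.

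Next, the rotation field $x_2\partial_1-x_1\partial_2$, applied to a $C^1$ function, gives a function with mean zero on every sphere about 0. Take the function $x_2^{2k-1}\int_0^{x_1}\phi$, where $\phi$ is even and continuous. We get
$$\mathsf S_\delta\big[\phi(x_1)x_2^{2k}\big](0)=2(2k-1)\,\mathsf S_\delta\big[\mathcal I\phi(x_1)\,x_2^{2k-2}\big](0).$$
By iteration,
$$\mathsf S_\delta\Big[\phi(x_1)\frac{x_2^{2k}}{(2k)!}\Big](0)=\frac1{k!}\,\mathsf S_\delta\big[\mathcal I^k\phi(x_1)\big](0). \tag{5.3}$$

Now take a sphere in $\overline B(0,1)$ whose center $x^0$ has first coordinate 0 and second coordinate $z$. Expand each term of Γ in powers $(x_2-z)^m$. By (5.2), the term of index $(j,m)$ is bounded on the sphere by $(32\varepsilon^2)^j(4\varepsilon)^m|x_1|^{-1/2}$. This bound is summable in $(j,m)$ and integrable on the sphere, so we may average term by term and rearrange.

Odd values of $m$ contribute nothing. For $m=2k$ we use (5.3), and obtain
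$$\mathsf S_\delta\Gamma(x^0)=\sum_{j,k\ge0}\frac{(-1)^j}{j!\,k!}\;\mathsf S_\delta\Big[\mathcal I^{j+k}\big[\Phi_{2j+2k}(\cdot,z)\big](x_1)\Big](0).$$
For every $i\ge1$, the coefficients with $j+k=i$ add up to zero. Only the term $j=k=0$ remains, and it equals $\sigma_\alpha\delta^\alpha$. ■
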